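# Derivatives as Memory: The Computational Power of a First-Order Differentiable Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differentiable programming language of Abadi and Plotkin, a function may be defined in terms of its own derivative. We determine what this feature costs and what it adds. We work with exact real arithmetic and the elementary functions, and charge a differentiation for just one evaluation of the function being differentiated. Every fixed program can be run with polynomial overhead relative to this charge, however deeply differentiations nest. Conversely, although the language is first-order and its types have fixed size, it simulates real-number machines with unbounded memory at quadratic cost. Recursion through derivatives is essential for this. We give a function of polynomial cost for which every program of the language without such recursion has exponential cost. This bound is unconditional, and shows that no code transformation can efficiently eliminate differentiation within the language. Finally, with a type of stacks added and arithmetic restricted to the rationals, the sets of bit strings decidable at polynomial cost are exactly those in PSPACE.

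## 1 Introduction

Reverse-mode automatic differentiation computes a gradient at a small constant multiple of the cost of computing the function [6, 13]. Current systems offer it as an operator that can be applied to code which itself uses the operator. The constant is then paid at every level of nesting.

Abadi and Plotkin [1] isolated this situation in a first-order language with conditionals, recursion, and reverse-mode differentiation. Its only data are tuples of reals of fixed size. They proved that a trace-based implementation computes mathematical derivatives. They also noted that a function can be defined in terms of its own derivative, suggested that this might be useful, and left optimizations and code transformations for future work. A simple instance is

$$f(n,x)=\mathtt{if}\ n\mathbin{\dot<}\tfrac12\ \mathtt{then}\ g(x)\ \mathtt{else}\ \mathtt{grad}_x(y.\,f(n-1,y)),$$

which computes the $n$-th derivative of $g$. The depth of nesting is known only at run time, and both standard implementation methods run into difficulty:

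- *Tracing* differentiates, at each level, the trace produced by the level below. Trace length can therefore grow exponentially with depth.
- *Code transformation* needs code for $f'$ in order to translate $f$, code for $f''$ in order to translate $f'$, and so on without end.

We ask whether these difficulties are inherent, and whether the feature that causes them adds any power. We measure evaluations optimistically: the *cost* of a differentiation is one step, plus the cost of its arguments, plus that of a single evaluation of the function being differentiated. Thus $f(n,x)$ has cost $O(n)$. Throughout, reals are exact and each elementary operation takes one step.

The first difficulty can be removed. Each fixed program can be run in time polynomial in its cost. The cost measure is then no more powerful than an ordinary machine, and it turns out to be no less powerful either. A stack $a_0,\dots,a_m$ can be held in the single real-valued expression $\sum_i a_iz^i/i!$ and read by differentiating with respect to $z$. Recursion through derivatives thereby supplies the unbounded memory that the language appears to lack.

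The second difficulty is inherent. Differentiation can always be translated away within the language, but sometimes only with exponential slowdown. This holds even if the translation exploits identities between exponentials, logarithms, and trigonometric functions.

Our contributions are:

1. an operational semantics that runs each fixed program in time polynomial in its cost, with an exponent that depends on the program (Theorem 3.2);
2. a simulation of real-number machines by programs, at quadratic cost (Theorem 4.1);
3. an unconditional exponential lower bound for computing an explicit function exactly, in this language, without recursion through derivatives (Theorem 6.1 and Corollary 6.4);
4. a proof that, with stacks added and arithmetic restricted to the rationals, polynomial cost on bit strings is exactly PSPACE (Theorem 7.1).

So differentiation and unbounded data each bring the language up to the power of a sequential machine, while the two together reach PSPACE.

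#### Additional context

Later work on languages with recursion and differentiation has mostly concerned correctness [11, 18, 26]. Complexity theorems such as that of Smeding and Vákár [25] bound the overhead of one differentiation. Iterating them gives bounds exponential in the nesting depth. First-order compilation targets remain of practical interest; see, for example, [12].

Taylor arithmetic is the classical way to compute high derivatives of a given computation [8, 13, 16, 20, 22]. If each nested differentiation brings its own variables, the Taylor polynomials become exponentially large. Our semantics restarts the expansion at every call, in the parameter of the callee alone. This is a higher-order form of preaccumulation [13], and we claim little novelty for the technique. The aim of validating an optimistic cost measure follows Accattoli and Dal Lago [3].

Separations between programming features go back to Paterson and Hewitt [19], who leave operations uninterpreted. For discrete data, first-order recursion without constructors is closely related to auxiliary pushdown machines [10, 15], and the analogue of our separation is a long-standing open problem. Interpreted operations need care, since algebraic identities let a few registers do a great deal [7]. We control those identities with Ax's theorem [5]. Differential algebra was used earlier to count exponentials and logarithms by Grigoriev, Singer, and Yao [14]. Ranks of mixed second derivatives were used to bound communication by Abelson [2]. Our PSPACE argument adapts Shamir [23] and Shen [24]; circuits with summation or substitution gates have related characterizations [17, 21]. As far as we know, neither the equivalence with machines nor the exponential separation has appeared before.

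#### Outline

Section 2 defines programs, cost, and machines. Section 3 gives the operational semantics, and Section 4 the simulation of machines. Section 5 provides the mathematics needed for the lower bound of Section 6. Section 7 adds stacks. Section 8 discusses limitations and open problems.

## 2 A language and a machine

### 2.1 Programs

Types are built from $\mathtt{real}$ and $\mathtt{unit}$ by binary products, so each type or type environment denotes some $\mathbb R^d$. Terms are given by:

$$\begin{aligned}
M,N,L::={}&x\mid r\ (r\in\mathbb R)\mid M+N\mid \mathrm{op}(M)\mid \mathtt{let}\ x=M\ \mathtt{in}\ N\\
&\mid *\mid\langle M,N\rangle\mid\mathtt{fst}(M)\mid\mathtt{snd}(M)\mid f(M)\\
&\mid \mathtt{if}\ \mathrm{pred}(L)\ \mathtt{then}\ M\ \mathtt{else}\ N\mid\mathtt{rd}(x.N)(L)(M).
\end{aligned}$$

Typing is as in [1], and bound variables are assumed distinct.

The operations are the *elementary* ones: product, reciprocal, square root, $\exp$, $\log$, $\sin$, $\cos$, and $\arctan$, each on its natural open domain. Product and reciprocal are the *rational* operations. The predicates form any fixed set of continuous partial predicates that includes $\dot<$, the comparison that is undefined on equal arguments.

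A *program* is a finite list of mutually recursive declarations $f(x)=M_f$, in which $x$ is the only free variable of $M_f$. One declared function is its main function. The local function definitions of [1] have no global variables, so they can be lifted to this form.

The *dimension* $D\ge1$ of a program is the least positive integer bounding the dimensions of all types and environments in its typing. A program *recurses through derivatives* if some cycle of calls passes through the body $N$ of a subterm $\mathtt{rd}(x.N)(L)(M)$.

We use the call-by-value denotational semantics of [1, Section 5]. Each term denotes a smooth partial function $[\![M]\!]$ of its environment $\gamma$, with open domain. Declarations denote least fixed points, and $[\![M]\!]$ is the union of the denotations obtained from their finite iterates. The clause for differentiation is

$$[\![\mathtt{rd}(x.N)(L)(M)]\!]_i(\gamma)=\sum_j[\![M]\!]_j(\gamma)\,\frac{\partial[\![N]\!]_j}{\partial x_i}\big(\gamma,[\![L]\!](\gamma)\big).\tag{1}$$

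It is defined exactly when $[\![L]\!](\gamma)$, $[\![M]\!](\gamma)$, and $[\![N]\!](\gamma,[\![L]\!](\gamma))$ are.

As in [1], forward derivatives are definable. For a real variable $s$ and a fresh $y$, the term

$$\mathtt{deriv}(s.N)=\mathtt{rd}\big(y.\,\mathtt{rd}(s.N)(0)(y)\big)(0)(1)$$

denotes the derivative of $s\mapsto N$ at $0$. Note that it contains only one copy of $N$.

### 2.2 Cost

When $[\![M]\!](\gamma)$ is defined, the *evaluation tree* of $(M,\gamma)$ has that pair as its root. The children of a node with environment $\gamma$ are as follows.

| Term | Children |
|---|---|
| $x$, $r$, $*$ | none |
| $M+N$, $\langle M,N\rangle$ | $(M,\gamma)$ and $(N,\gamma)$ |
| $\mathrm{op}(M)$, $\mathtt{fst}(M)$, $\mathtt{snd}(M)$ | $(M,\gamma)$ |
| $\mathtt{let}\ x=M\ \mathtt{in}\ N$ | $(M,\gamma)$ and $(N,(\gamma,[\![M]\!](\gamma)))$ |
| $f(M)$ | $(M,\gamma)$ and $(M_f,[\![M]\!](\gamma))$ |
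| $\mathtt{if}\ \mathrm{pred}(L)\ \dots$ | $(L,\gamma)$ and the selected branch at $\gamma$ |
| $\mathtt{rd}(x.N)(L)(M)$ | $(L,\gamma)$, $(M,\gamma)$, and $(N,(\gamma,[\![L]\!](\gamma)))$ |

The edge to the last child of an $\mathtt{rd}$ node is a *differentiation edge*. The *cost* of the evaluation is the number of nodes. Its *depth* is the largest number of differentiation edges on a branch. The cost and depth of a program on an input are those of the body of its main function. Without $\mathtt{rd}$, cost is the usual count of call-by-value evaluation steps.

**Lemma 2.1.** *Evaluation trees are finite.*

*Proof.* If $[\![M]\!](\gamma)$ is defined, then it is defined using the $m$-th iterate of the declarations, for some $m$. We use induction on $m$, and then on $M$. The body of a call is defined using the $(m-1)$-th iterate. Every other child is a proper subterm, defined using the $m$-th iterate. Values obtained from iterates agree with the final ones, so these are the children listed above. ∎

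### 2.3 Machines

A *machine* has finite control, finitely many real registers, and two stacks of reals. An instruction loads a constant, applies addition or an operation to registers, branches on a predicate, pushes, pops, or halts. Input and output are held in designated registers. The machine is stuck, and gives no result, if an operation or predicate is undefined or an empty stack is popped.

Two stacks make a tape, so these are Blum–Shub–Smale machines [9] over our operations and predicates. They simulate integer-indexed arrays with polynomial overhead.

## 3 Operational semantics

We define a recursive procedure $J_j(M,\gamma)$, the *Taylor evaluator*. It returns a tuple of polynomials of degree at most $j$ in a displacement $\delta$ of $\gamma$. We write $\bar P$ for $P-P(0)$, and truncate every returned value to degree $j$.

- For a variable $x$, return $\gamma(x)+\delta_x$. Treat constants, sums, pairs, and projections componentwise.
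- For $\mathrm{op}(M)$, compute $P=J_j(M,\gamma)$ and the Taylor polynomial $Q$ of order $j$ of $\mathrm{op}$ at $P(0)$. Return $Q(\bar P)$.
- For $\mathtt{let}\ x=M\ \mathtt{in}\ N$, compute $P=J_j(M,\gamma)$ and $Q=J_j(N,(\gamma,P(0)))$. Return $Q(\delta,\bar P)$.
- For $f(M)$, compute $P=J_j(M,\gamma)$ and $Q=J_j(M_f,P(0))$. Return $Q(\bar P)$.
- For a conditional, compute $P=J_j(L,\gamma)$ and test $P(0)$. Return $J_j$ of the selected branch at $\gamma$.
- For $\mathtt{rd}(x.N)(L)(M)$, compute $P=J_j(L,\gamma)$, $V=J_j(M,\gamma)$, and $Q=J_{j+1}(N,(\gamma,P(0)))$. Writing $\xi$ for the displacement of $x$, return the tuple with components
$$\sum_h V_h\,\frac{\partial Q_h}{\partial\xi_i}(\delta,\bar P).$$

The procedure fails if an operation or predicate is undefined. A program is run by calling $J_0$ on its main body.

**Proposition 3.1 (Adequacy).** *$J_j(M,\gamma)$ returns if and only if $[\![M]\!](\gamma)$ is defined. It then returns the Taylor polynomial of order $j$ of $[\![M]\!]$ at $\gamma$, and its calls form the evaluation tree of $(M,\gamma)$.*

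*Proof.* Suppose the procedure returns, and use induction on its run. Variables, constants, sums, pairs, and projections are immediate. For operations, local definitions, and calls, the Taylor polynomial of a composite is the truncated composite of the Taylor polynomials. A conditional agrees with its selected branch near $\gamma$, by continuity of the predicate.

For $\mathtt{rd}$, the induction hypothesis shows that $[\![N]\!]$ is defined at $(\gamma,P(0))$, so it is smooth nearby. Its partial derivatives in $x$ have the Taylor polynomials $\partial Q/\partial\xi_i$ of order $j$. Equation (1) gives the claim.

In every case, the calls made are the children in the evaluation tree. The converse follows by induction on that tree, using Lemma 2.1. ∎

**Theorem 3.2 (Polynomial overhead).** *Fix a program of dimension $D$. On an input with cost $T$ and depth $k$, the Taylor evaluator uses $O(T(k+1)^{3D})$ real operations. Consequently, some machine computes the same partial function in time $O(T^{cD})$, where $c$ is an absolute constant.*

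*Proof.* Each node is visited once. Its order is the number of differentiation edges above it, which is at most $k$. Every polynomial has at most $D$ variables, and so at most $(k+1)^D$ coefficients.

A truncated product takes $O((k+1)^{2D})$ operations. To substitute into a polynomial, we obtain each of its monomials from a smaller one by one truncated product. This takes $O((k+1)^{3D})$ operations.

The Taylor coefficients of an elementary operation are obtained from its value by $O((k+1)^2)$ additions and rational operations, using the usual recurrences [13, Chapter 13]. For sine and cosine, both values are needed. This proves the first claim.

Since $k\le T$, the data and bookkeeping have size $T^{O(D)}$, up to a constant factor. A machine handles them with polynomial overhead. ∎

## 4 Derivatives as memory

**Theorem 4.1 (Simulation of machines).** *For every machine there is a program denoting the same partial function. Its cost is $O(T^2)$ on each input on which the machine halts in $T$ steps.*

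*Proof.* We first replace the stacks by polynomials, and then express the resulting computation as a program.

*Polynomial registers.* Consider machines with no stacks, whose registers hold real polynomials in an indeterminate $z$. Sums and products apply to arbitrary registers. Other operations, and predicates, are applied only to constant polynomials. There are two new instructions, $r:=z$ and $r:=r'$, where the prime denotes the derivative.

Represent a stack $a_0,\dots,a_{m-1}$, with its top last, by three registers holding

$$m,\qquad A=\sum_{i<m}a_i\frac{z^i}{i!},\qquad E=\frac{z^m}{m!}.$$

To push a constant $r$, execute

$$A:=A+rE;\qquad m:=m+1;\qquad E:=Ez/m.$$

To pop into $r$, loop forever if $m=0$. Otherwise execute

$$m:=m-1;\qquad E:=E';\qquad r:=A^{(m)};\qquad A:=A-rE.$$

The third assignment copies $A$ and differentiates the copy $m$ times. The result is the constant polynomial $a_m$, as required. Counters are tested by comparing them with half-integers. So $T$ steps of the original machine become $O(T^2)$ steps of the new one.

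*The program.* Fix an input $x$. Let $S_t(z)$ be the tuple consisting of the program counter and the registers after $t$ steps, with a halting state repeated forever. There are terms $\mathit{init}$ and $\mathit{step}$, without calls or differentiation, such that for all real $z$,

$$S_0(z)=\mathit{init}(x),\qquad S_{t+1}(z)=\mathit{step}\big(S_t(z),S_t'(z),z\big).$$

The term $\mathit{step}$ selects an instruction by comparing the program counter with half-integers. It is undefined when the machine is stuck. Now declare:

$$\begin{aligned}
\mathit{run}(t,x,z)={}&\mathtt{if}\ t\mathbin{\dot<}\tfrac12\ \mathtt{then}\ \mathit{init}(x)\ \mathtt{else}\\
&\quad\mathtt{let}\ \langle v,v'\rangle=\mathtt{deriv}\big(s.\ \mathtt{let}\ w=\mathit{run}(t-1,x,z+s)\ \mathtt{in}\ \langle s\cdot w,\,w\rangle\big)\\
&\quad\mathtt{in}\ \mathit{step}(v,v',z).
\end{aligned}\tag{2}$$

The derivative at $s=0$ of $\langle s\,S(z+s),S(z+s)\rangle$ is $\langle S(z),S'(z)\rangle$. So one recursive call yields both the previous state and its derivative. By induction on the natural number $t$, we have $[\![\mathit{run}]\!](t,x,z)=S_t(z)$ for all real $z$. Both sides are undefined once the machine is stuck.

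Each level of the recursion adds boundedly many nodes to the evaluation tree and makes one recursive call. Hence $\mathit{run}(t,x,z)$ has cost $O(t+1)$.

The main function evaluates $\mathit{run}(t,x,0)$ for $t=1,2,4,\dots$ until the state is halting, and returns the output registers. Its cost is $O(T^2)$. It is undefined if the machine gives no result. ∎

By Theorems 3.2 and 4.1, programs and machines compute the same partial functions, with polynomially related costs.

## 5 Mathematical preliminaries

### 5.1 Towers and derivations

Fix a real $x_0$. A *tower* is a finite sequence of steps, each producing a germ at $x_0$ of a complex holomorphic function of $x$. A step produces one of the following:

- the germ $x$, or a complex constant;
- the sum or product of two earlier germs, or the reciprocal of an earlier germ that is nonzero at $x_0$;
- the germ $e^u$, for an earlier germ $u$;
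- a germ $u$ such that $e^u$ is an earlier germ.

The earlier germs used are the *operands* of the step. In the last two cases we call $u$ its *exponent*.

Let $K$ be the field of meromorphic germs generated over $\mathbb C$ by $x$ and the germs of the tower. Let $\Lambda$ be the $\mathbb Q$-span of the exponents in the additive quotient $K/\mathbb C$. We use the same notation for a germ and its class. A *functional* is a $\mathbb Q$-linear map $\Lambda\to\mathbb Q$.

**Theorem 5.1 (Ax [5]).** *Let $u_1,\dots,u_m$, with $m\ge1$, be holomorphic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.*

The next lemma says that the exponentials in a tower can be perturbed freely, subject only to linear relations between their exponents. The differential forms in its proof are those used by Ax.

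**Lemma 5.2 (Perturbation).** *For each functional $\lambda$ there is a unique $\mathbb C$-derivation $\partial_\lambda$ of $K$ such that*

$$\partial_\lambda x=0,\qquad\partial_\lambda e^u=e^u\big(\partial_\lambda u+\lambda(u)\big)\quad\text{for every exponent }u.$$

*These derivations depend linearly on $\lambda$, and commute with each other.*

*Proof.* Let $\Omega$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb C$. Its dimension is the transcendence degree of $K$ over $\mathbb C$, and its dual is the space of $\mathbb C$-derivations of $K$. For an exponent $u$, set

$$\omega(u)=\frac{d(e^u)}{e^u}-du\ \in\Omega.$$

If an integer combination $\sum n_iu_i$ of exponents is constant, then so is $\prod(e^{u_i})^{n_i}$. Hence $\sum n_i\omega(u_i)=0$. So $\omega$ extends to a $\mathbb Q$-linear map $\Lambda\to\Omega$.

Induction along the tower shows that the differential of each of its germs lies in the $K$-span of $dx$ and $\omega(\Lambda)$. For exponential and logarithmic steps, use respectively

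$$d(e^u)=e^u\big(du+\omega(u)\big),\qquad du=\frac{d(e^u)}{e^u}-\omega(u).\tag{3}$$

Choose exponents $u_1,\dots,u_m$ forming a basis of $\Lambda$. Then $dx,\omega(u_1),\dots,\omega(u_m)$ span $\Omega$. We have $\dim\Omega\ge m+1$, by Theorem 5.1 if $m\ge1$ and trivially otherwise. So they form a basis. Existence, uniqueness, and linearity follow.

The commutator $\partial=[\partial_\lambda,\partial_\nu]$ is a derivation that kills $x$. For each exponent $u$,

$$\frac{\partial e^u}{e^u}=\partial_\lambda\Big(\frac{\partial_\nu e^u}{e^u}\Big)-\partial_\nu\Big(\frac{\partial_\lambda e^u}{e^u}\Big)=\partial u.$$

By uniqueness for the zero functional, $\partial=0$. ∎

Let $A$ be a set of steps. We say that germs $z_1,\dots,z_p\in K$ are *imports* for $A$ if every operand of a step in $A$ is $x$, a constant, one of the $z_s$, or the result of an earlier step in $A$.

Write $R_A\subseteq\Lambda$ for the span of the exponents of steps in $A$. Write $K_A$ for the field generated over $\mathbb C$ by $x$, the imports, and the results of steps in $A$. Every germ whose class is in $R_A$ belongs to $K_A$.

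**Lemma 5.3 (Locality).** *For each $a\in K_A$ there are $a_1,\dots,a_p\in K$ such that*

$$\partial_\lambda a=\sum_{s=1}^p a_s\,\partial_\lambda z_s\qquad\text{for every functional $\lambda$ vanishing on }R_A.$$

*Proof.* By induction along $A$, using (3), the differential of each generator of $K_A$ is in the $K$-span of $dx$, the $dz_s$, and $\omega(R_A)$. Therefore so is $da$. Fix such an expression for $da$, and apply $\partial_\lambda$. ∎

### 5.2 Splitting trees

A *splitting* of a finite tree deletes an edge and recursively splits both components, until only single nodes remain. The subtrees that arise, including the whole tree, are its *parts*. The *height* of a part is the number of rounds used to reduce it to single nodes. We need a standard separator fact.

**Lemma 5.4.** *A tree with $T$ nodes and maximum degree at most $4$ has a splitting of height $h\le\log_{5/4}T$. At most $h$ edges of the tree leave any part.*

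*Proof.* It suffices to cut any such tree with $m\ge2$ nodes into components of size at most $4m/5$. For $m\le5$, any edge will do.

Otherwise, take a node whose removal leaves components of size at most $m/2$. The largest has at least $(m-1)/4$ nodes. Cutting it off leaves at most $(3m+1)/4\le4m/5$ nodes.

Each round adds at most one edge to those leaving a part. ∎

## 6 The necessity of recursion through derivatives

For a positive integer $n$, put $W=n^2$. For $1\le j\le W$ and levels up to $n$, define

$$u_{1,j}=-x^j,\qquad y_{\ell,j}=e^{u_{\ell,j}},\qquad u_{\ell+1,j}=-\sum_{i=1}^W y_{\ell,i}^{\,j},\qquad H_n(x)=\sum_{j=1}^W y_{n,j}.$$

Thus $H_n$ is the output of a network with $n$ layers of $W$ units each. A machine computes $(n,x)\mapsto H_n(x)$ in time polynomial in $n$, one layer at a time.

**Theorem 6.1 (Cost against depth).** *Let $n$ be a positive integer. Suppose a program of dimension $D$ returns $H_n(x)$ on input $(n,x)$ for all $x$ near some real $x_0$. Let its evaluation at $(n,x_0)$ have cost $T$ and depth $k$. Then*

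$$8D(k+1)^D\le n\quad\Longrightarrow\quad T\ge(5/4)^n.$$

The program may depend on $n$, and may use any real constants and all the elementary operations.

Such a program need not compute any of the $y_{\ell,j}$. For instance, it might compute $e^{u+r}$ in one place and $e^{-r}$ in another. We therefore track the linear span of the exponents used in each part of an evaluation. We show that joining two parts with few imports advances the computation by at most one layer.

### 6.1 Layers

**Lemma 6.2 (Independence).** *The $u_{\ell,j}$ are linearly independent over $\mathbb Q$ modulo constants. The germ $x$ and the $y_{\ell,j}$ are algebraically independent over $\mathbb C$.*

*Proof.* The $u_{1,j}$ are independent modulo constants. Suppose the exponents of levels at most $\ell$ are. Together with their exponentials, they generate the same field as $x$ and the $\ell W$ germs $y_{\ell',j}$ with $\ell'\le\ell$. By Theorem 5.1, these $\ell W+1$ generators are algebraically independent.

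The exponents of levels at most $\ell+1$ are polynomials in these generators, with nonempty, pairwise disjoint sets of nonconstant monomials. So they too are independent modulo constants. ∎

Fix a tower that includes the defining computation of $H_n$. Let $U_\ell\subseteq\Lambda$ be the span of $u_{\ell,1},\dots,u_{\ell,W}$, and let $U_{<\ell}$ be the sum of the spaces of lower level. If $\lambda$ vanishes on $U_{<\ell}$, induction on levels gives

$$\partial_\lambda u_{\ell',j}=0\quad(\ell'\le\ell),\qquad\partial_\lambda y_{\ell,j}=\lambda(u_{\ell,j})\,y_{\ell,j}.\tag{4}$$

For a set of steps $A$, define

$$\mu_\ell(A)=\dim_{\mathbb Q}\big(U_\ell\cap(R_A+U_{<\ell})\big).$$

This measures how much of layer $\ell$ is available in $A$. Since $U_\ell\cap U_{<\ell}=0$, we have $\mu_\ell(A)\le\dim R_A$.

Let $F_\ell(A)$ be the space of functionals vanishing on $R_A+U_{<\ell}$. Their restrictions to $U_\ell$ form the annihilator of $U_\ell\cap(R_A+U_{<\ell})$. Therefore

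$$\big\{(\lambda(u_{\ell,1}),\dots,\lambda(u_{\ell,W})):\lambda\in F_\ell(A)\big\}\ \text{ has codimension }\mu_\ell(A)\text{ in }\mathbb Q^W.\tag{5}$$

**Lemma 6.3 (Joining).** *Let $A$ and $B$ be sets of steps with at most $p$ imports each, where $8p<W$. Let $1\le\ell<n$. If $\mu_\ell(A)\le2p$ and $\mu_\ell(B)\le2p$, then $\mu_{\ell+1}(A\cup B)\le2p$.*

*Proof.* Suppose not. Put $r=2p+1$, and abbreviate $u_{\ell,i}$ and $y_{\ell,i}$ to $u_i$ and $y_i$. There are $r$ independent elements of $U_{\ell+1}$ in $R_A+R_B+U_{<\ell+1}$. We can write them as

$$g_t=\sum_{i=1}^W\varphi_t(y_i)=a_t+b_t+c_t\qquad(1\le t\le r).$$

Here the $\varphi_t\in\mathbb Q[Y]$ are linearly independent and have no constant term. The germs $a_t$ and $b_t$ have classes in $R_A$ and $R_B$ respectively. The germ $c_t$ is a rational combination of the $u_{\ell',j}$ with $\ell'\le\ell$.

Let $\lambda$ range over $F_\ell(A)$ and $\nu$ over $F_\ell(B)$. We compute $\partial_\nu\partial_\lambda g_t$ in two ways.

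*An upper bound on rank.* Let $z_1,\dots,z_p$ and $z'_1,\dots,z'_p$ be imports for $A$ and $B$, padded with constants if necessary. By Lemma 5.3 there are $a_{ts},b_{ts}\in K$, independent of $\lambda$ and $\nu$, such that

$$\partial_\lambda a_t=\sum_s a_{ts}\,\partial_\lambda z_s,\qquad\partial_\nu b_t=\sum_s b_{ts}\,\partial_\nu z'_s.$$

By (4), $\partial_\lambda c_t=0$. Since the derivations commute,

$$\begin{aligned}
\partial_\nu\partial_\lambda g_t={}&\sum_s(\partial_\nu a_{ts})(\partial_\lambda z_s)+\sum_s(\partial_\lambda b_{ts})(\partial_\nu z'_s)\\
&+\sum_s a_{ts}\,\partial_\nu\partial_\lambda z_s+\sum_s b_{ts}\,\partial_\lambda\partial_\nu z'_s.
\end{aligned}$$

As $r>2p$, there is a nonzero $\kappa\in K^r$ with $\sum_t\kappa_ta_{ts}=\sum_t\kappa_tb_{ts}=0$ for every $s$. Define

$$\beta(\lambda,\nu)=\sum_t\kappa_t\,\partial_\nu\partial_\lambda g_t.$$

The last two sums cancel in $\beta$, leaving

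$$\beta(\lambda,\nu)=\sum_s(\partial_\lambda z_s)\Big(\sum_t\kappa_t\partial_\nu a_{ts}\Big)+\sum_s\Big(\sum_t\kappa_t\partial_\lambda b_{ts}\Big)(\partial_\nu z'_s).$$

This is a sum of $2p$ products of a function of $\lambda$ and a function of $\nu$. So the matrix of $\beta$, in bases of $F_\ell(A)$ and $F_\ell(B)$, has rank at most $2p$ over $K$.

*A lower bound on rank.* Set $\psi_t=(Y\,d/dY)^2\varphi_t$. By (4),

$$\beta(\lambda,\nu)=\sum_{i=1}^W h_i\,\lambda(u_i)\,\nu(u_i),\qquad h_i=\sum_t\kappa_t\psi_t(y_i).$$

The $\psi_t$ are linearly independent, because the $\varphi_t$ are and have no constant term. Hence $\det(\psi_t(Y_s))_{t,s\le r}$ is a nonzero polynomial. To see this, change basis so that the $\psi_t$ have distinct degrees; the diagonal product of leading terms then occurs just once.

By Lemma 6.2, this determinant stays nonzero when any $r$ distinct $y_i$ are substituted for the $Y_s$. Since $\kappa\ne0$, at most $r-1=2p$ of the $h_i$ vanish.

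The diagonal form with entries $h_i$ thus has rank at least $W-2p$. By (5), each argument is restricted to a subspace of codimension at most $2p$. Each restriction lowers the rank by at most $2p$. So $\beta$ has rank at least $W-6p>2p$, a contradiction. ∎

### 6.2 Evaluations

*Proof of Theorem 6.1.* Assume $8D(k+1)^D\le n$ and $T<(5/4)^n$.

Run the Taylor evaluator at $(n,x_0)$. It makes finitely many tests, the predicates are continuous, and the operations have open domains. So it performs the same sequence of operations for all real $x$ near $x_0$. Regard every number it computes as a holomorphic germ in $x$. By Proposition 3.1, the output germ is $H_n$.

This computation becomes a tower when we use the identities

$$\sqrt v=e^{(\log v)/2},\qquad \cos v\pm i\sin v=(e^{iv})^{\pm1},\qquad\arctan v=\frac1{2i}\log\frac{1+iv}{1-iv},$$

with suitable branches of the logarithm. Each step belongs to a node of the evaluation tree. As noted in the proof of Theorem 3.2, higher Taylor coefficients need only additions and rational operations. So the steps at any one node have at most two exponents. Append the defining computation of $H_n$ to the tower, assigning its steps to no node.

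The evaluation tree has maximum degree at most $4$. By Lemma 5.4 it has a splitting of height $h\le n-1$. Identify each part with the set of steps at its nodes.

A node uses only its environment, the results returned by its children, constants, and its own earlier results. At most $D$ numbers pass down an edge, and at most $D(k+1)^D$ pass up. The environment of the root consists of $x$ and the constant $n$. So every part has at most

$$p=D(k+1)^D(n-1)$$

imports. Our assumption gives $p\ge1$ and $8p\le n(n-1)<W$.

We claim that a part $A$ of height $e$ satisfies $\mu_\ell(A)\le2p$ whenever $e<\ell\le n$. For a single node, $\mu_\ell(A)\le\dim R_A\le2\le2p$. Otherwise $A$ is the union of two parts of height at most $e-1$. The induction hypothesis applies to both at level $\ell-1$, and Lemma 6.3 gives the claim.

Now let $A$ be the whole tree. Its height is less than $n$, so $\mu_n(A)\le2p<W$. By (5), some $\lambda\in F_n(A)$ does not vanish on $U_n$. By (4) and Lemma 6.2,

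$$\partial_\lambda H_n=\sum_j\lambda(u_{n,j})\,y_{n,j}\ne0.$$

But the whole tree needs no imports and computes $H_n$. So Lemma 5.3 gives $\partial_\lambda H_n=0$, a contradiction. ∎

**Corollary 6.4 (Eliminating differentiation).**

1. *Every program denotes the same partial function as some program without $\mathtt{rd}$. The latter can be chosen to have cost at most exponential in a polynomial of the original cost.*
2. *Some program computes $H_n(x)$ at cost polynomial in $n$. Every program that computes it without recursing through derivatives has cost at least $(5/4)^n$, for all sufficiently large $n$ and all $x$.*

*Proof.* (1) Take the machine of Theorem 3.2. Declare one function giving its program counter, registers, and stack heights after $t$ steps. Declare two more giving the $i$-th entries of its stacks after $t$ steps. Each is defined by boundedly many calls with argument $t-1$, so has cost $2^{O(t)}$. Search for the first halting time.

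(2) The first claim follows from Theorem 4.1. If a program does not recurse through derivatives, no occurrence of $\mathtt{rd}$ contributes two differentiation edges to one branch. Its depth is then bounded independently of the input, and Theorem 6.1 applies for all large $n$. ∎

## 7 Derivatives together with memory

Add a type $\mathtt{stack}$, with the empty stack, push, top, pop, and an emptiness test. It denotes the disjoint union of the spaces $\mathbb R^m$, and terms denote smooth partial maps between such unions. In $\mathtt{rd}(x.N)(L)(M)$, the types of $x$ and $N$ must not involve stacks, although those of other free variables may. Each stack construct contributes one node to the evaluation tree.

A program is *rational* if it uses only rational constants and rational operations, and its only predicate on reals is $\dot<$. A bit string is given as a stack of zeros and ones, and a program decides a set by returning $0$ or $1$.

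**Theorem 7.1 (Polynomial space).** *The sets of bit strings decided at polynomial cost by rational programs with stacks are exactly those in PSPACE.*

*Proof.* *Every set in PSPACE is so decided.* Programs with stacks simulate polynomial-time Turing machines at polynomial cost. So it suffices to decide quantified Boolean formulas $Q_1z_1\cdots Q_mz_m.\,\psi$.

Let $P$ be the usual arithmetization of $\psi$, which agrees with $\psi$ on $\{0,1\}^m$. Its degree in each variable is at most some $d\ge2$ that is linear in the size of $\psi$.

Use a fixed number of registers holding polynomials in $z_1,\dots,z_m$. Allow rational constants, sums, products, and the instructions $r:=z_i$ and $r:=\partial r/\partial z_i$. Initially one register holds $P$. For $c=0,1$, Taylor's formula

$$P|_{z_i=c}=\sum_{j=0}^d\frac{(c-z_i)^j}{j!}\,\frac{\partial^jP}{\partial z_i^j}$$

computes the restrictions $P_0$ and $P_1$ in $O(d)$ instructions.

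Following Shen [24], eliminate the quantifiers from the inside out. Before each elimination, make $P$ multilinear: for each variable $z_i$ in turn, replace $P$ by $(1-z_i)P_0+z_iP_1$. This preserves its Boolean values. Then, restricting the quantified variable, replace $P$ by $P_0P_1$ for $\forall$, or by $1-(1-P_0)(1-P_1)$ for $\exists$.

The degree in each variable never exceeds $d$. The final polynomial is the constant truth value of the formula. The list of instructions is computable from the formula in polynomial time.

Implement this list as in (2), with $z$ now a stack of $m$ reals. At $t=0$, evaluate the initial registers at $z$. At $t>0$, first compute the $t$-th instruction and its variable index $i$, taking $i=1$ if it has none. Then make the single recursive call with $s$ added to the $i$-th entry of $z$. This gives the previous registers and their derivatives in $z_i$, from which the instruction is executed. The total cost is polynomial.

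*Every set so decided is in PSPACE.* Let $T$ be a polynomial bound on both the cost and the input length. Let $D$ bound the dimensions of the differentiation variables. At a node below $k$ differentiation edges, replace reals by elements of

$$\mathcal A_k=\mathbb Q[\varepsilon_{ab}:1\le a\le k,\ 1\le b\le D]\,\big/\,\big(\varepsilon_{ab}\varepsilon_{ab'}:\text{all }a,b,b'\big).$$

Comparisons inspect constant terms. For $\mathtt{rd}(x.N)(L)(M)$, evaluate $L$ and $M$ to $l$ and $w$. Evaluate $N$ with $x_b=l_b+\varepsilon_{k+1,b}$, obtaining $v_0+\sum_bv_b\varepsilon_{k+1,b}$. Return the tuple of inner products $v_b\cdot w$.

By induction on the evaluation tree, using (1), a node $(M,\gamma)$ given $\gamma+\eta$ with $\eta$ nilpotent returns the Taylor series of $[\![M]\!]$ at $\gamma$, evaluated at $\eta$. So the root returns the correct answer.

A nilpotent element of $\mathcal A_k$ has zero $(k+1)$-th power, so reciprocals are computed by finite geometric series. The evaluation therefore takes $O(T^2)$ basic steps. These are sums, products, reciprocals of rationals, coefficient extractions, sign tests, and stack or control steps.

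Store an element of $\mathcal A_k$ as at most $(D+1)^T$ integers with a common denominator. A basic step at most doubles bit lengths and adds $O(T)$ to them. Hence every configuration has size $2^{T^{O(1)}}$.

Each configuration is computable from its predecessor in space logarithmic in that bound, since integer multiplication and iterated addition are computable in logarithmic space. Composing polynomially many such maps, recomputing bits on demand, takes polynomial space. ∎

Polynomial-time machines with rational constants, rational operations, and comparisons decide only sets in the counting hierarchy [4]. So rational programs with stacks cannot all be run on such machines with polynomial overhead, unless PSPACE equals that hierarchy.

## 8 Discussion

The bound $O(T(k+1)^{3D})$ suits deep nesting in low dimension. For shallow nesting over large tensors, ordinary reverse mode is much better. It would be useful to have one implementation that combines the two, and to know the best exponent in $D$. The quadratic cost in Theorem 4.1 may also be improvable.

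Corollary 6.4 concerns call-by-value evaluation in a first-order language with types of fixed size. Dynamic arrays, closures, or memo tables lie outside its scope, and Theorem 3.2 itself gives a polynomial translation into a language with dynamic arrays. The corollary shows that an efficient implementation of this language needs storage beyond a stack of fixed-size frames.

Our lower bound is for exact computation, and the hard function uses $\exp$. We do not know whether a similar separation holds for approximation, or for programs with rational operations alone. We have also not studied rounding errors, either in the Taylor evaluator or in the storage of data as Taylor coefficients.

## References

1. M. Abadi and G. D. Plotkin. A simple differentiable programming language. *Proc. ACM Program. Lang.* 4 (POPL), 2020.
2. H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27(2), 1980.
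3. B. Accattoli and U. Dal Lago. (Leftmost-outermost) beta reduction is invariant, indeed. *Log. Methods Comput. Sci.* 12(1), 2016.
4. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5), 2009.
5. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93(2), 1971.
6. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
7. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21(1), 1992.
8. J. Bettencourt, M. J. Johnson, and D. Duvenaud. Taylor-mode automatic differentiation for higher-order derivatives in JAX. *NeurIPS Workshop on Program Transformations for ML*, 2019.
9. L. Blum, M. Shub, and S. Smale. On a theory of computation and complexity over the real numbers. *Bull. Amer. Math. Soc.* 21(1), 1989.
10. S. A. Cook. Characterizations of pushdown machines in terms of time-bounded computers. *J. ACM* 18(1), 1971.
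11. G. Cruttwell, J. Gallagher, and D. Pronk. Categorical semantics of a simple differential programming language. *Applied Category Theory*, 2020.
12. O. Ebresafe, D. Zheng, G. Plotkin, and N. Xie. Handling JAX. arXiv:2611.03918, 2026.
13. A. Griewank and A. Walther. *Evaluating Derivatives*, 2nd ed. SIAM, 2008.
14. D. Grigoriev, M. Singer, and A. Yao. On computing algebraic functions using logarithms and exponentials. *SIAM J. Comput.* 24(2), 1995.
15. N. D. Jones. The expressive power of higher-order types or, life without CONS. *J. Funct. Program.* 11(1), 2001.
16. J. Karczmarczuk. Functional differentiation of computer programs. *Higher-Order Symb. Comput.* 14, 2001.
17. G. Malod. Succinct algebraic branching programs characterizing non-uniform complexity classes. *FCT*, 2011.
18. D. Mazza and M. Pagani. Automatic differentiation in PCF. *Proc. ACM Program. Lang.* 5 (POPL), 2021.
19. M. S. Paterson and C. E. Hewitt. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*, 1970.
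20. B. A. Pearlmutter and J. M. Siskind. Lazy multivariate higher-order forward-mode AD. *POPL*, 2007.
21. B. Poizat. À la recherche de la définition de la complexité d'espace pour le calcul des polynômes à la manière de Valiant. *J. Symb. Log.* 73(4), 2008.
22. A. Sangha. Jet functors and Weil algebras in automatic differentiation: a geometric analysis. arXiv:2510.14342, 2025.
23. A. Shamir. IP = PSPACE. *J. ACM* 39(4), 1992.
24. A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39(4), 1992.
25. T. Smeding and M. Vákár. Efficient CHAD. *Proc. ACM Program. Lang.* 8 (POPL), 2024.
26. M. Vákár. Denotational correctness of forward-mode automatic differentiation for iteration and recursion. arXiv:2007.05282, 2020.
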